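\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\hZ}{\hat{Z}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Common sum reconstruction with unlimited interaction:\\ the exact sum-rate for a doubly symmetric binary source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Common Sum Reconstruction (CSR) problem of Adikari and Draper, two terminals send one message each and must then agree on an estimate of the sum of their sources. We ask for the least total rate when the terminals may reply to each other any number of times. We determine this rate for a doubly symmetric binary source with crossover probability $0<p<\frac12$, at every Hamming distortion $0<D<p$. The answer is given by one scalar differential equation. The optimal scheme exchanges two coarse descriptions and then re-examines, in small alternating steps, only the positions at which the sum appears to be one. For each such $p$ and $D$, the best scheme with $t$ messages exceeds the optimum by $\Theta(1/t^2)$. Hence replies strictly lower the sum-rate, and no finite number of them is enough.
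\end{abstract}

\begin{IEEEkeywords}
interactive source coding, common reconstruction, modulo-two sum, information complexity
\end{IEEEkeywords}

\section{Introduction}

Suppose that two terminals observe sequences $X_1^n$ and $X_2^n$, drawn i.i.d.\ from a Doubly Symmetric Binary Source (DSBS) with crossover probability $0<p<\frac12$. Each must estimate the modulo-two sum $Z^n=X_1^n+X_2^n$ within Hamming distortion $D$, and the two estimates must coincide with high probability. This is the Common Sum Reconstruction (CSR) problem. Adikari and Draper \cite{ad} were led to it by distributed optimization, where compute nodes must apply the same averaged update. In their model each terminal sends one message, computed from its own source alone. They derive inner bounds from the schemes of Steinberg \cite{st} and of K\"orner and Marton \cite{km}, and an outer bound from the theorem of Wyner and Ziv \cite{wz}.

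The terminals in this problem have a link in each direction, so they could also reply to each other. We ask for the cheapest \emph{conversation} after which they agree on the sum.

Two observations show why the answer is not obvious. First, replies are useless at $D=0$, where one Slepian--Wolf message in each direction already meets the cut-set bound. Second, after an exchange of lossy descriptions the positions are no longer alike. A one is less likely than a zero in $Z^n$, so an estimated one is less reliable than an estimated zero. Both terminals know where the estimated ones are, but they learn this only after the exchange.

We determine the minimum sum-rate for every $0<D<p$ (Proposition~\ref{prop:main}). It is approached by schemes that spend all later messages on the estimated ones. We also show that a limit of $t$ messages costs $\Theta(1/t^2)$ at each such distortion (Proposition~\ref{prop:rounds}). In particular, conversation strictly improves on the best sum-rate in the model of \cite{ad}. Our results concern the sum-rate, and we do not determine the full trade-off between the two individual rates.

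The closest earlier work is of two kinds. For a fixed number of messages, Rezagah and Erkip \cite{re} give a single-letter region for interactive computation with common reconstruction, building on \cite{ka,mi1}. It has one auxiliary variable per message, so it does not evaluate the unlimited case. Exact sum-rates that call for infinitely many messages were found for the AND function at zero distortion, by Ma and Ishwar \cite{mi2} and by Braverman, Garg, Pankratov and Weinstein \cite{bgpw}. We know of no earlier solution of this kind for a whole rate distortion curve.

Section~\ref{sec:def} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:walk} turns coding schemes into random walks in a square. Sections~\ref{sec:inner} and~\ref{sec:outer} prove matching inner and outer bounds. Section~\ref{sec:comp} compares the answer with the bounds of \cite{ad}, and Section~\ref{sec:conc} concludes.

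\section{Definitions and notations}\label{sec:def}

Logarithms are natural. We write $h$ for binary entropy, $*$ for binary convolution, $d$ for normalized Hamming distance, and $x_+=\max(x,0)$. In a DSBS$(p)$ the bit $X_1$ is uniform, and $Z=X_1+X_2$ is Bernoulli$(p)$ and independent of $X_1$. Throughout, $0<p<\frac12$ and $\rho=1-2p$.

A \emph{$t$-message scheme} of blocklength $n$ has messages $\Pi_1,\dots,\Pi_t$ with values in finite sets $\mathcal I_1,\dots,\mathcal I_t$. Terminal~1 sends the odd messages and terminal~2 the even ones. Each message is a function of the sender's source and the earlier messages. Terminal $i$ then computes $\hZ_i^n$ from $X_i^n$ and all the messages. The sum-rate is $\frac1n\sum_j\ln|\mathcal I_j|$.

Let $S_t(D)$ be the infimum of the numbers $R$ such that, for every $\epsilon>0$ and all large $n$, some $t$-message scheme of sum-rate at most $R+\epsilon$ satisfies
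\[
\EV[d(Z^n,\hZ_i^n)]\le D+\epsilon\quad(i=1,2),\qquad \Pr(\hZ_1^n\ne\hZ_2^n)\le\epsilon .
\]
Define $S_\infty(D)$ in the same way, with $t$ allowed to depend on $\epsilon$ and $n$. The schemes of \cite{ad} are special two-message schemes. The sum-rate is zero for $D\ge p$. For $0\le D\le p$, the cut-set bound and Slepian--Wolf coding give
\begin{equation}\label{eq:cut}
2h(p)-2h(D)\le S_\infty(D)\le S_2(D)\le 2h(p).
\end{equation}

For $a,v\in(-1,1)$ let
\[
g(v)=\frac{1-\rho^2}{(1-v^2)(1-\rho^2v^2)},\qquad k(a,v)=g(v)(1+\rho av),\qquad \theta(v)=\artanh v-\artanh\rho v .
\]
The function $g$ is even and increasing in $|v|$. Differentiation gives
\begin{equation}\label{eq:theta}
(1+\rho)\theta'(v)=g(v)(1+\rho v^2).
\end{equation}
The subscripts $a$ and $b$ denote partial derivatives.

\section{Minimum sum-rate with interaction}\label{sec:main}

The optimal curve has a parameter $s\in(0,1)$, which measures the quality of the first two descriptions. Let $\beta(a)$, $a\ge s$, solve
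\begin{equation}\label{eq:ode}
\beta'=-\frac{(1+\rho)\,(\theta(a)-\theta(\beta))}{(a-\beta)\,k(a,\beta)},\qquad \beta(s)=-s .
\end{equation}
Let $\tau=\tau_s$ be the root in $(s,1)$ of
\begin{equation}\label{eq:Phi}
\Phi(a)=\int_{\beta(a)}^{a}(av-\rho)\,k(a,v)\,dv .
\end{equation}
Lemma~\ref{lem:ode} below shows that $\beta$ and $\tau$ are well defined. Put
\begin{align}
\lambda_s&=\frac1\tau\int_{\beta(\tau)}^{\tau}k(\tau,v)\,dv,\label{eq:lambda}\\
c_s&=\ln\frac{1-\rho^2s^2}{1-s^2}-(1+\rho)\,s\,\theta(s),\label{eq:c}\\
D_s&=p-\frac{\tau^2-\rho}{2}\exp\Big(-\int_s^\tau\frac{2\,da}{a-\beta(a)}\Big).\label{eq:D}
\end{align}
We drop the subscript from $\lambda_s$ and $c_s$ when $s$ is fixed.

\begin{prop}\label{prop:main}
Let $(X_1,X_2)$ be a DSBS$(p)$ with $0<p<\frac12$. The map $s\mapsto D_s$ takes $(0,1)$ onto $(0,p)$, and
\[
S_\infty(D_s)=\lambda_s(p-D_s)-c_s .
\]
Moreover, $S_\infty(D)=\max_{0<s<1}\{\lambda_s(p-D)-c_s\}$ for $0<D<p$, and $S_\infty$ is strictly convex on $(0,p)$.
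\end{prop}

\begin{prop}\label{prop:rounds}
For $0<D<p<\frac12$ there are constants $K_-,K_+>0$, depending only on $p$ and $D$, such that
\[
\frac{K_-}{t^2}\le S_t(D)-S_\infty(D)\le\frac{K_+}{t^2}\qquad\text{for all }t\ge2 .
\]
\end{prop}

The sum-rate $S_\infty(D)$ can be split equally between the terminals, by exchanging their roles on half of the block. Both propositions are proved in Section~\ref{sec:outer}. The analysis rests on the following inequality.

\begin{lem}\label{lem:sinh}
For $-1<x<y<1$,
\[
\frac1{y-x}\int_x^y g(v)(1+\rho v^2)\,dv<\sqrt{g(x)g(y)}\,(1+\rho xy).
\]
\end{lem}
\begin{proof}
With $\Delta(v)=(1-v^2)(1-\rho^2v^2)$ we have $\sinh\theta(v)=(1-\rho)v/\sqrt{\Delta(v)}$ and $\cosh\theta(v)=(1-\rho v^2)/\sqrt{\Delta(v)}$. Let $u=\theta(y)-\theta(x)>0$. The subtraction formula gives
\[
(1+\rho)\sinh u=(y-x)\sqrt{g(x)g(y)}\,(1+\rho xy).
\]
By \eqref{eq:theta} the integral equals $(1+\rho)u$. The claim is therefore $u<\sinh u$.
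\end{proof}

Define
\[
M(a)=\int_{\beta(a)}^a k(a,v)\,dv,\qquad w(a)=\int_{\beta(a)}^a(a-v)\,k(a,v)\,dv .
\]

\begin{lem}\label{lem:ode}
\begin{enumerate}
\item[(i)] The solution of \eqref{eq:ode} exists on $[s,1)$. It satisfies $-a\le\beta(a)\le-s$ and
\begin{equation}\label{eq:slow}
\beta'(a)^2\,g(\beta(a))<g(a).
\end{equation}
\item[(ii)] We have $w'=2M$, and $M(a)/a$ has a positive derivative.
\item[(iii)] $\Phi$ has exactly one root $\tau$ in $(s,1)$. It satisfies $\tau^2>\rho$ and $w(\tau)=\lambda(\tau^2-\rho)$.
\item[(iv)] $\tau_s$ and $D_s$ are continuous in $s$, and $0<D_s<p$. Also $D_s\to p$ as $s\to0$, and $D_s\to0$ as $s\to1$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) While the solution exists we have $\beta'<0$, and Lemma~\ref{lem:sinh} on $[\beta,a]$ gives \eqref{eq:slow}. Let $\sigma(v)=\int_0^v\sqrt g$, and note that $\sigma(1)<\infty$. By \eqref{eq:slow}, $\sigma(a)-\sigma(|\beta(a)|)$ increases strictly from zero. Hence $|\beta(a)|\le a$, and $\beta$ stays bounded away from $-1$. So the solution exists on $[s,1)$.

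(ii) Let $m_j=\int_\beta^a v^jg(v)\,dv$ and $L=-\beta'k(a,\beta)$. Then $M=m_0+\rho am_1$, and \eqref{eq:ode} reads
\begin{equation}\label{eq:L}
L\,(a-\beta)=m_0+\rho m_2 .
\end{equation}
Therefore $w'=M+L(a-\beta)+\rho(am_1-m_2)=2M$. Next, $M'=k(a,a)+L+\rho m_1$, so
\[
aM'-M=ak(a,a)+aL-m_0 .
\]
Since $|\beta|\le a$, we have $ak(a,a)>ag(a)\ge m_0/2$, and \eqref{eq:L} gives $aL\ge m_0/2$. Thus $aM'-M>0$.

(iii) We have $\Phi/a=(a^2-\rho)M/a-w$. By (ii),
\[
(\Phi/a)'=(a^2-\rho)\,(M/a)',
\]
which has the sign of $a^2-\rho$. At the left end, $\Phi(s)=\rho\int_{-s}^s(s^2v^2-1)g(v)\,dv<0$. As $a\to1$ we have $\Phi(a)\to\infty$, because $g$ is not integrable at $1$ and $\beta$ stays away from $-1$. So there is one root, it is simple, and it exceeds $\sqrt\rho$. Since $M(\tau)=\lambda\tau$, the equation $\Phi(\tau)=0$ gives the value of $w(\tau)$.

(iv) The solution of \eqref{eq:ode} depends continuously on $s$, and hence so does the simple root $\tau_s$. From $0<\tau^2-\rho<2p$ we get $0<D_s<p$. Since $2s\le a-\beta\le2a$, the exponential in \eqref{eq:D} lies between $e^{-(1-s)/s}$ and $s/\tau\le s/\sqrt\rho$. This gives both limits.
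\end{proof}

\section{Reduction to a random walk}\label{sec:walk}

Let $X=(-1)^{X_1}$ and $Y=-(-1)^{X_2}$. Then $Z=1$ exactly when $XY=1$, and $(X,Y)$ has law $P(x,y)=(1-\rho xy)/4$.

Let $\phi$ and $\psi$ be the even and odd parts of $(1+v)\ln(1+v)$. Put $G(v)=\phi(v)-\phi(\rho v)$, $F(v)=\psi(\rho v)-\rho\psi(v)$, and
\[
C(a,b)=G(a)+G(b)+bF(a)+aF(b).
\]
The function $C$ is continuous on $[-1,1]^2$. The functions $G,G',F,F'$ vanish at zero, $G''=g$, and $F''(v)=\rho vg(v)$. Hence
\[
C_{aa}=g(a)(1+\rho ab),\qquad C_{bb}=k(a,b).
\]

A \emph{$t$-step walk} is a finite-valued martingale $(A_j,B_j)_{j=0}^t$ in $[-1,1]^2$ that starts at the origin, moves only its first coordinate at odd steps, and moves only its second coordinate at even steps. It is \emph{interior} if it stays in $(-1,1)^2$. Its rate and distortion are
\begin{equation}\label{eq:walk}
\bar R=\EV[C(A_t,B_t)],\qquad \bar D=p-\EV[(A_tB_t-\rho)_+].
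\end{equation}
Such walks are the bi-martingales of Aumann and Hart \cite{ah}, and describing a protocol by a walk of posteriors is standard \cite{bgpw,dfhl}. For fixed $t$, the next lemma is in substance \cite[Theorem~1 and Corollary~1]{re} in these coordinates. We prove its converse part because we need an error term that does not depend on $t$.

\begin{lem}\label{lem:walk}
\begin{enumerate}
\item[(i)] Every interior $t$-step walk satisfies $S_t(\bar D)\le\bar R$.
\item[(ii)] Suppose that a $t$-message scheme has sum-rate $R$, distortion at most $D$ at both terminals, and $\EV[d(\hZ_1^n,\hZ_2^n)]\le\epsilon$. Then some $t$-step walk has $\bar R\le R$ and $\bar D\le D+\epsilon/p$.
\end{enumerate}
\end{lem}
\begin{proof}
Call a finite-valued $U=(U_0,\dots,U_t)$ a \emph{protocol} if $U_0$ is independent of $(X,Y)$, and each later $U_j$ is drawn given the earlier ones and $X$ (odd $j$) or $Y$ (even $j$). Let $Q$ be the law obtained by running the protocol on independent uniform $X$ and $Y$, so that $dP/dQ=1-\rho XY$.

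The probability of $(u_0,\dots,u_j)$ given $(x,y)$ is a function of $x$ times a function of $y$. So under $Q$ the sources stay conditionally independent, and their conditional means $A_j$ and $B_j$ given $U_0,\dots,U_j$ form a walk. Conversely, every interior walk arises in this way with $U_0$ constant. If the walk moves from $a$ to $a'$ with conditional probability $\pi(a')$, announce $a'$ with probability $\pi(a')(1+a'X)/(1+aX)$, and treat even steps likewise.

If the transcript $u$ ends at $(a,b)$, then
\[
P(u,x,y)=\tfrac14Q(u)(1+ax)(1+by)(1-\rho xy),\qquad \frac{P(x|y,u)}{P(x|y)}=\frac{1+ax}{1-\rho ay}.
\]
Averaging the logarithm of the ratio gives $I(X;U|Y)=\EV_Q[G(A_t)+B_tF(A_t)]$. By symmetry, $I(X;U|Y)+I(Y;U|X)=\bar R$. Also $P(u,Z=1)-P(u,Z=0)=Q(u)(ab-\rho)$. So the best estimate of $Z$ from $U$ has error probability $\bar D$.

(i) We use the achievability part of \cite[Theorem~1 and Corollary~1]{re}. It states that, for a protocol $U$ and a function $f$, the message rates $I(X;U_j|Y,U^{j-1})$ for odd $j$ and $I(Y;U_j|X,U^{j-1})$ for even $j$ suffice for a common reconstruction with distortion $P(f(U)\ne Z)$. (Each message is a Wyner--Ziv bin index, from which the receiver recovers the sender's codeword.) By the chain rule these rates add up to $\bar R$.

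(ii) Let $J$ be uniform on $\{1,\dots,n\}$. Take $(X,Y)=(X_J,Y_J)$, where the index now denotes time. Let $U_0=(J,X^{J-1},Y_{J+1}^n)$ and $U_j=\Pi_j$. Given $U_0$, the three variables $(X,Y)$, $X_{J+1}^n$ and $Y^{J-1}$ are independent. The last two act as private randomness of the two terminals, so $U$ is a protocol. The even messages are functions of $Y^n$ and the odd messages. Therefore
\[
\sum_{j\text{ odd}}\ln|\mathcal I_j|\ge I(X^n;\Pi^t|Y^n)\ge\sum_{i=1}^nI(X_i;\Pi^t,X^{i-1},Y_{i+1}^n|Y_i)=nI(X;U|Y).
\]
The chain rule in reverse order gives the corresponding bound for even $j$. Hence $\bar R\le R$.

Extend $Q$ to the outputs $\hZ_{1,J}$ and $\hZ_{2,J}$ by using the same private randomness. Under $Q$ these two bits are independent given $U$. Let $f(U)$ be the more likely value of $\hZ_{1,J}$ under $Q(\cdot|U)$. Since $q*q'\ge\min(q,1-q)$ for all $q,q'\in[0,1]$,
\[
P(\hZ_{1,J}\ne f(U))\le(1+\rho)\,Q(\hZ_{1,J}\ne\hZ_{2,J})\le\frac{1+\rho}{1-\rho}\,\epsilon\le\frac\epsilon p .
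\]
Thus $\bar D\le P(f(U)\ne Z)\le D+\epsilon/p$.
\end{proof}

Multiplying a walk by a constant slightly less than one makes it interior, and changes \eqref{eq:walk} arbitrarily little. It is therefore enough to prove outer bounds for interior walks.

\section{Inner bound with alternating refinement}\label{sec:inner}

\subsection{Coding scheme}

Fix $s\in(0,1)$ and an integer $N\ge1$. Let $\delta=(\tau-s)/N$, $a_i=s+i\delta$ and $\beta_i=\beta(a_i)$. In the following walk each move has two outcomes, so the martingale property fixes their probabilities.
\begin{enumerate}
\item Terminal~1 moves $A$ to $\pm s$, and terminal~2 moves $B$ to $\pm s$. If the signs differ, the walk stops.
\item From $(a_i,a_i)$ with $i<N$, terminal~1 moves $A$ either to $a_{i+1}$ or to $\beta_i$. In the second case the walk stops.
\item From $(a_{i+1},a_i)$, terminal~2 moves $B$ either to $a_{i+1}$ or to $\beta_{i+1}$. In the second case the walk stops.
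\item Moves 2 and 3 repeat until the walk stops or reaches $(\tau,\tau)$. From $(-s,-s)$ the walk is the same with all signs reversed.
\end{enumerate}
The estimate of $Z$ is one exactly when the walk reaches $\pm(\tau,\tau)$.

The first move is the Steinberg-based scheme of \cite{ad}, with both descriptions at distortion $(1-s)/2$. After it the terminals take turns to confirm or reject each estimated one. The small alternating steps follow the optimal protocols for AND in \cite{mi2,bgpw}. There a rejection reveals the speaker's bit. Here it is noisy, and \eqref{eq:ode} prescribes how noisy.

\subsection{Achievability of the coding scheme}

\begin{prop}\label{prop:inner}
The walk above has $2N+2$ steps. Its distortion $D_{s,N}$ is continuous in $s$ and tends to $D_s$ as $N\to\infty$. Its rate is at most
\[
\lambda_s(p-D_{s,N})-c_s+\frac{g(\tau_s)}{sN^2}.
\]
\end{prop}

We compute the rate with a potential function $W$, which will also give the outer bound. Let $\Gamma(v)=C(v,-v)=2G(v)-2vF(v)$. Using $G'(v)=\int_0^vg$ and $vF'(v)-F(v)=\rho\int_0^vu^2g(u)\,du$, we obtain
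\begin{equation}\label{eq:Gamma}
\tfrac12\big(v\Gamma''(v)-\Gamma'(v)\big)=vg(v)(1-\rho v^2)-(1+\rho)\theta(v)>0\qquad(0<v<1).
\end{equation}
The inequality is Lemma~\ref{lem:sinh} on $[-v,v]$. Thus $\Gamma'(v)/v$ is increasing. The middle expression in \eqref{eq:Gamma} is also the derivative of \eqref{eq:c} at $s=v$. It follows that $c_s=s\Gamma'(s)/2-\Gamma(s)$, and that $c_s$ is strictly increasing in $s$.

Let $\kappa=\Gamma'(s)/(2s)$. For $|b|\le a\le\tau$ define
\begin{equation}\label{eq:W}
W(a,b)=\begin{cases}C(a,b)+c+\kappa ab,& a\le s,\\[1mm]
\displaystyle\int_{\beta(a)}^{a}(b-v)_+\,k(a,v)\,dv,& s\le a\le\tau .\end{cases}
\end{equation}
Extend $W$ to $[-\tau,\tau]^2$ by the symmetries $W(a,b)=W(b,a)=W(-a,-b)$, which $C$ and $ab$ also have. Put $V=W-C$. On $[-s,s]^2$ we have $V=c+\kappa ab$.

\begin{lem}\label{lem:W}
$W$ is continuously differentiable on $[-\tau,\tau]^2$. On the piece $s\le a\le\tau$, $\beta(a)\le b\le a$, we have $V_{bb}=0$ and
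\begin{equation}\label{eq:Vaa}
-V_{aa}=(a-b)\,\nu(a),\qquad 0<\nu(a):=\frac{(1+\rho a\beta)\big(g(a)-\beta'^2g(\beta)\big)}{a-\beta}\le\frac{g(\tau)}{2s}.
\end{equation}
\end{lem}
\begin{proof}
On this piece $W_{bb}=k(a,b)=C_{bb}$. With $L=-\beta'k(a,\beta)$,
\begin{equation}\label{eq:grad}
W_b=\int_\beta^bk(a,v)\,dv,\qquad W_a=L\,(b-\beta)+\rho\int_\beta^b(b-v)\,v\,g(v)\,dv .
\end{equation}
At $b=\beta(a)$ the function $W$ and its gradient vanish. This matches $W=0$ on $-a\le b\le\beta(a)$. At $b=a$, \eqref{eq:L} gives $W_a=W_b=M(a)$, so the gradient matches that of the reflected piece.

It remains to check the line $a=s$. Let $W^0$ be the first expression in \eqref{eq:W}. By symmetry $W^0_a=-W^0_b$ at $(v,-v)$, so
\begin{equation}\label{eq:anti}
-2W_b^0(v,-v)=\frac{d}{dv}W^0(v,-v)=\Gamma'(v)-2\kappa v .
\end{equation}
By the values of $\kappa$ and $c$, both $W^0$ and its gradient vanish at $(s,-s)$. The two expressions in \eqref{eq:W} have the same second derivative in $b$, so they agree on $a=s$. There the difference of their $a$-derivatives is affine in $b$. It vanishes at $b=-s$. It also vanishes at $b=s$, where each $a$-derivative equals the common $b$-derivative. So it is zero.

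Since $V$ is affine in $b$ on the piece, so is $V_{aa}$, and it suffices to find its two end values. Differentiating $V_a(a,a)=V_b(a,a)$ gives $V_{aa}=V_{bb}=0$ at $b=a$. Differentiating $W_a=W_b=0$ along $b=\beta(a)$ gives $W_{aa}=\beta'^2W_{bb}$ there, that is,
\begin{equation}\label{eq:end}
V_{aa}(a,\beta)=(1+\rho a\beta)\big(\beta'^2g(\beta)-g(a)\big).
\end{equation}
This proves the formula in \eqref{eq:Vaa}. The bounds on $\nu$ follow from Lemma~\ref{lem:ode}(i).
\end{proof}

For a walk in the domain of $W$, write $V_j=V(A_j,B_j)$. Since $V_0=c$, telescoping gives
\begin{equation}\label{eq:excess}
\bar R-\lambda(p-\bar D)+c=\EV\big[W(A_t,B_t)-\lambda(A_tB_t-\rho)_+\big]+\sum_{j=1}^t\EV[V_{j-1}-V_j].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
At $\pm(\tau,\tau)$ we have $W=\lambda(\tau^2-\rho)$ by Lemma~\ref{lem:ode}(iii). At every other end point of the walk, $W=0$ and $ab<0$. So the first term on the right of \eqref{eq:excess} is zero.

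The function $V$ is affine along the first two steps and along every later step of terminal~2, so these steps contribute zero to the sum. For a later step of terminal~1, $V(\cdot,a_i)$ is affine on $[\beta_i,a_i]$ by symmetry. By Lemma~\ref{lem:W} it differs from this affine function by at most $g(\tau)\delta^3/s$ on $[a_i,a_{i+1}]$. There are $N$ such steps and $\delta\le1/N$, which gives the bound on the rate.

The distortion satisfies
\[
p-D_{s,N}=\frac{\tau^2-\rho}{2}\prod_{i=0}^{N-1}\Big(1-\frac{\delta}{a_{i+1}-\beta_i}\Big)\Big(1-\frac{\delta}{a_{i+1}-\beta_{i+1}}\Big).
\]
This is continuous in $s$, and the product tends to the exponential in \eqref{eq:D}.
\end{proof}

\section{Outer bound with a separately concave function}\label{sec:outer}

The authors of \cite{mi2} and \cite{bgpw} show that a converse for unlimited interaction follows from a function that is concave along the moves of each terminal and dominates the value of stopping. The difficulty is to find one that is tight. Matching gradients across a curve on which the active coordinate changes, as in Lemma~\ref{lem:W}, is the smooth-fit idea of optimal switching \cite{msv}. We now extend $W$ to the whole open square and show that $V$ is such a function.

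\subsection{Any number of messages}

\begin{prop}\label{prop:outer}
For every $s\in(0,1)$, $W$ extends to $(-1,1)^2$ so that $V=W-C$ is concave in each variable separately and $W\ge\lambda_s(ab-\rho)_+$. Consequently, every walk satisfies
\[
\bar R\ge\lambda_s(p-\bar D)-c_s .
\]
\end{prop}
\begin{proof}
\emph{Step 1: two boundary curves.} We discard the values of $\beta$ beyond $\tau$. For $a\ge\tau$ we instead let $(\beta,\gamma)$ solve
\begin{equation}\label{eq:sys}
-\beta'k(a,\beta)=L:=\frac{\gamma m_0/a+\rho m_2}{\gamma-\beta},\qquad
\gamma'k(a,\gamma)=L^+:=\frac{-\beta m_0/a-\rho m_2}{\gamma-\beta},
\end{equation}
starting from $(\beta(\tau),\tau)$. Here $m_j=\int_\beta^\gamma v^jg(v)\,dv$, and the domain of the system is $-1<\beta<\gamma<1$. By \eqref{eq:L}, $L$ is continuous at $\tau$.

The derivative of $\int_\beta^\gamma k\,dv=m_0+\rho am_1$ with respect to $a$ is $L+L^++\rho m_1=(m_0+\rho am_1)/a$. The derivative of $\int_\beta^\gamma vk\,dv=m_1+\rho am_2$ is $\beta L+\gamma L^++\rho m_2=0$. With the initial values given by \eqref{eq:lambda} and $\Phi(\tau)=0$, we get
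\begin{equation}\label{eq:inv}
\int_\beta^\gamma k(a,v)\,dv=\lambda a,\qquad\int_\beta^\gamma v\,k(a,v)\,dv=\lambda\rho .
\end{equation}
Eliminating $\lambda$ gives $a(1-\rho^2)m_1=\rho(m_0-a^2m_2)>0$. Hence $\gamma>|\beta|$. So $L>0$, and $\beta$ decreases and stays at most $-s$.

As long as $|\beta|<a$, the numerator of $L^+$ is a difference of two numbers in $(0,m_0)$. Then $|L^+|<m_0/(\gamma-\beta)\le g(\gamma)$, so $|\gamma'|<1$ and $\gamma\le a$. Since $|\beta|<\gamma$, the condition $|\beta|<a$ can never fail. The solution therefore exists on $[\tau,1)$, and
\begin{equation}\label{eq:gamma}
s\le-\beta<\gamma\le a,\qquad\gamma'^2g(\gamma)\le g(a).
\end{equation}
Since $\gamma\le a$, $L$ is at most the average of $g(v)(1+\rho v^2)$ over $[\beta,\gamma]$. This function increases with $|v|$ and $\gamma>|\beta|$, so its average over $[\beta,a]$ is at least as large. Lemma~\ref{lem:sinh} now shows that \eqref{eq:slow} also holds for $a\ge\tau$.

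\emph{Step 2: the extension.} For $a\ge\tau$ and $|b|\le a$ let
\[
W(a,b)=\int_{\beta(a)}^{\gamma(a)}(b-v)_+\,k(a,v)\,dv ,
\]
and extend by the same symmetries as before. For $b\le\beta$ we have $W=0$. For $b\ge\gamma$ we have $W=\lambda(ab-\rho)$, by \eqref{eq:inv}. For $\beta\le b\le\gamma$ the gradient is again \eqref{eq:grad}. It is continuous across $a=\tau$ and vanishes at $b=\beta$. At $b=\gamma$, \eqref{eq:sys} and \eqref{eq:inv} give
\[
W_b=\lambda a,\qquad W_a=\gamma(m_0/a+\rho m_1)=\lambda\gamma,
\]
which is the gradient of $\lambda(ab-\rho)$. So $W$ is continuously differentiable on $(-1,1)^2$.

\emph{Step 3: concavity.} The function $V$ is continuously differentiable and consists of finitely many smooth pieces. Its gradient is thus locally Lipschitz, and it suffices to check $V_{aa}\le0$ and $V_{bb}\le0$ on each piece. By symmetry we may assume $|b|\le a$.

For $a\le s$ both derivatives vanish. Where $W=0$ or $W=\lambda(ab-\rho)$, they equal $-C_{aa}$ and $-C_{bb}$, which are negative. Lemma~\ref{lem:W} covers the remaining piece with $a\le\tau$. On the piece $a\ge\tau$, $\beta\le b\le\gamma$, we have $V_{bb}=0$, so $V_{aa}$ is affine in $b$. At $b=\beta$ it is given by \eqref{eq:end}, which is negative by \eqref{eq:slow}. The gradient of $W-\lambda(ab-\rho)$ vanishes along $b=\gamma(a)$, so the argument for \eqref{eq:end} also gives
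\[
V_{aa}(a,\gamma)=(1+\rho a\gamma)\big(\gamma'^2g(\gamma)-g(a)\big).
\]
This is at most zero by \eqref{eq:gamma}.

\emph{Step 4: $W\ge0$.} This is clear for $a\ge s$. Let $|b|\le a\le s$. Since $\Gamma'(v)/v$ is increasing, \eqref{eq:anti} is at most zero for $v\le s$. So $W_b(a,-a)\ge0$, and $W(v,-v)$ decreases on $[0,s]$. As $W$ is convex in $b$,
\[
W(a,b)\ge W(a,-a)\ge W(s,-s)=0 .
\]

\emph{Step 5: $W\ge\lambda(ab-\rho)$.} For $a\ge\tau$ this follows from $(b-v)_+\ge b-v$ and \eqref{eq:inv}. For $0<a\le\tau$ write $M(a)=W_b(a,a)$ and $w(a)=W(a,a)$. This agrees with the earlier notation on $[s,\tau]$, and $w'=2M$ throughout.

On $(0,s]$ we have $M(a)/a=\kappa+(G'(a)+F(a)+aF'(a))/a$. This is increasing, since $G$ and $F$ have nonnegative Taylor coefficients. Together with Lemma~\ref{lem:ode}(ii) and $M(\tau)=\lambda\tau$, it follows that $M(a)<\lambda a$ on $(0,\tau)$. So the convex function $b\mapsto W-\lambda(ab-\rho)$ has a negative slope at $b=a$, and is smallest there. For $|b|\le a<\tau$, Lemma~\ref{lem:ode}(iii) then gives
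\begin{equation}\label{eq:strict}
W(a,b)-\lambda(ab-\rho)\ge w(a)-\lambda(a^2-\rho)=2\int_a^\tau(\lambda v-M(v))\,dv>0 .
\end{equation}

Finally, \eqref{eq:excess} now holds for every interior walk. Its first term on the right is nonnegative by Steps 4 and 5. The other terms are nonnegative by Step 3 and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Lemma~\ref{lem:walk}(ii) and Proposition~\ref{prop:outer} give $S_\infty(D)\ge\lambda_s(p-D)-c_s$ for all $s$ and $D$. Lemma~\ref{lem:walk}(i) and Proposition~\ref{prop:inner}, with $N\to\infty$, give equality at $D=D_s$. By Lemma~\ref{lem:ode}(iv), $D_s$ takes every value in $(0,p)$. This proves both formulas and convexity.

If $S_\infty$ were affine on an open interval, two distinct points $D_s$ and $D_{s'}$ of that interval would have the same supporting line. Then $c_s=c_{s'}$, which is impossible because $c_s$ is strictly increasing.
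\end{proof}

The converse uses only that the two estimates differ in a vanishing fraction of positions. So this weaker form of agreement has the same minimum sum-rate.

\subsection{A bounded number of messages}

The exponent two in Proposition~\ref{prop:rounds} is the one found for zero-error AND in \cite{bgpw}, and the reason is the same. A good walk must travel a fixed distance along the diagonal, and a step that overshoots the diagonal by $\delta$ wastes order $\delta^3$.

\begin{proof}[Proof of Proposition~\ref{prop:rounds}]
\emph{Upper bound.} Choose $s'$ and $s''$ with $D_{s'}>D>D_{s''}$. For large $N$, Proposition~\ref{prop:inner} and the intermediate value theorem give an $s$ between them with $D_{s,N}=D$. Hence
\[
S_{2N+2}(D)\le\lambda_s(p-D)-c_s+\frac{g(\tau_s)}{sN^2}\le S_\infty(D)+\frac{g(\tau_s)}{sN^2}.
\]
The factor $g(\tau_s)/s$ is bounded between $s'$ and $s''$. Monotonicity of $S_t$ in $t$ and \eqref{eq:cut} cover the other values of $t$.

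\emph{Lower bound.} Fix $s$ with $D_s=D$, and fix $s<x<y<\tau$. The constants $K_i>0$ below depend only on $p$ and these choices. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,x]$ and to $1$ on $[y,1]$. Put $f(a,b)=\chi(\max(|a|,|b|))$.

Consider an interior $t$-step walk with $\bar D\le(p+D)/2$. Write $f_j=f(A_j,B_j)$, and let $\eta$ be the value of \eqref{eq:excess}. By \eqref{eq:strict}, $W-\lambda(ab-\rho)_+$ is bounded below by a positive constant on the set where $ab>\rho$ and $\max(|a|,|b|)\le y$. Therefore
\begin{equation}\label{eq:reach}
\frac{p-D}{2}\le\EV[(A_tB_t-\rho)_+]\le\Pr(A_tB_t>\rho)\le\EV[f_t]+K_1\eta .
\end{equation}

Next we bound the growth of $\EV[f_j]$ in one step. For $|a|\in[x,y]$ and $|b|<|a|$, away from the boundaries of the pieces,
\begin{equation}\label{eq:curv}
-V_{aa}\ge(|a|-|b|)/K_2 .
\end{equation}
This follows from \eqref{eq:Vaa} where $W>0$, and from $C_{aa}\ge(1-\rho)g(0)$ where $W=0$. Fix $b$ and $0<\xi\le1$, and define
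\[
\tilde f(a)=\chi(|b|)+\int_0^{|a|}\chi'(v)\min\Big\{1,\Big(\frac{v-|b|}{\xi}-1\Big)_+\Big\}\,dv .
\]
Then $|\tilde f(a)-f(a,b)|\le K_3\xi$, the derivative $\tilde f'$ is Lipschitz, and $|\tilde f''|\le K_3/\xi$ almost everywhere. Moreover $\tilde f''=0$ unless $|a|\in[x,y]$ and $|a|-|b|\ge\xi$. By \eqref{eq:curv} and the concavity of $V(\cdot,b)$, the function $\tilde f+K_2K_3\xi^{-2}V(\cdot,b)$ is concave. Jensen's inequality gives, for odd $j$ and by symmetry for even $j$,
\[
\EV[f_j-f_{j-1}]\le2K_3\xi+K_2K_3\xi^{-2}\,\EV[V_{j-1}-V_j].
\]
Sum over $j$, and use $f_0=0$ and \eqref{eq:reach}. For some $K_4\ge1$ we get
\[
\frac{p-D}{2}\le K_4\big(t\xi+\eta/\xi^2\big).
\]
The choice $\xi=(p-D)/(4K_4t)$ yields $\eta\ge K_-/t^2$, with $K_-=((p-D)/(4K_4))^3$. Thus $\bar R\ge\lambda(p-\bar D)-c+K_-/t^2$. Applying Lemma~\ref{lem:walk}(ii) and letting $\epsilon\to0$ completes the proof.
\end{proof}

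\section{Comparison of bounds}\label{sec:comp}

At low distortion the answer has a simple form.

\begin{prop}\label{prop:low}
For fixed $0<p<\frac12$ and $D\to0$,
\[
S_\infty(D)=2h(p)-2h(D/2)+o(D).
\]
\end{prop}
\begin{proof}
By Lemma~\ref{lem:ode}(iv), $D_s\to0$ only if $s\to1$. Put $y=(1-s)/2$ and $x=(1-\tau)/2$. On $[s,\tau]$ we have $g(\beta)\ge g(s)$ and $|\theta(\beta)|\le\theta(a)$, so \eqref{eq:ode} gives $|\beta'|=O(y\,\theta(a))$. Since $\int_s^1\theta\to0$, it follows that $1+\beta(\tau)\sim2y$.

Since $(1-\tau)\int_{-\tau}^\tau g\to0$, we may replace $\tau$ by $1$ in $\Phi(\tau)$ and in \eqref{eq:lambda}, except in the limits of integration, at a cost of $o(1)$. Let $\omega(v)=\ln\big((1-\rho v)/\sqrt{1-v^2}\big)$. Then
\[
(v-\rho)k(1,v)=(1-\rho^2)\,\omega'(v),\qquad k(1,v)=\frac1{1-v^2}+\rho\,\omega'(v).
\]
The first identity and $\Phi(\tau)=0$ give $\omega(\tau)-\omega(\beta(\tau))\to0$, that is, $x\sim yp^2/(1-p)^2$. The second then gives $\lambda_s=-\frac12\ln(xy)+o(1)$. From \eqref{eq:D},
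\[
D_s=2x+2p(y-x)+o(y)\sim\frac{2py}{1-p}\sim2\sqrt{xy}.
\]
Hence $\lambda_s=\ln(2/D_s)+o(1)$. By Proposition~\ref{prop:main}, $-\lambda_s$ is a subgradient of $S_\infty$ at $D_s$. By \eqref{eq:cut}, $S_\infty(0+)=2h(p)$. Integration gives $S_\infty(D)=2h(p)-D\ln(2/D)-D+o(D)$, which is the claim.
\end{proof}

Table~\ref{tab} compares this expansion with the three equal-rate curves of \cite{ad}, taken before time-sharing. The K\"orner--Marton scheme pays a linear penalty $2\alpha D$, the Steinberg scheme pays $\alpha D$, and conversation removes it. Conversation does not restore the term $-2h(D)$ that is available when the terminals need not agree.

\begin{table}[h]
\centering
\caption{Sum-rates as $D\to0$, where $q*q=D$, $q\le\frac12$, and $\alpha=(1-2p)\ln\frac{1-p}{p}$}\label{tab}
\begin{tabular}{lll}
\hline
Scheme & Sum-rate & Expansion up to $o(D)$\\
\hline
Lossy K\"orner--Marton & $2h(p*D)-2h(q)$ & $2h(p)-2h(D/2)+2\alpha D$\\
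Two Steinberg codes & $2h(p*q)-2h(q)$ & $2h(p)-2h(D/2)+\alpha D$\\
Optimal conversation & $S_\infty(D)$ & $2h(p)-2h(D/2)$\\
Two Wyner--Ziv codes (no agreement) & $2h(p*D)-2h(D)$ & $2h(p)-2h(D)+2\alpha D$\\
\hline
\end{tabular}
\end{table}

At high distortion the shapes differ. The bounds plotted in \cite{ad} end in a straight segment, which comes from time-sharing with the zero-rate point. Since $S_\infty$ is strictly convex, such time-sharing is never optimal once replies are unlimited.

As an illustration, take $p=0.2$ and $s=0.9$. An approximate integration of \eqref{eq:ode} gives $\tau\approx0.997$, $\lambda_s\approx5.26$, $D_s\approx0.022$ and $S_\infty(D_s)\approx0.870$ nats. At the same distortion, the time-shared Steinberg bound of \cite{ad} is about $0.885$ nats. No proof depends on these values.

Finally, $\bar R$ is the internal information cost of a protocol. So our proofs also show that $S_\infty(D)$ is the information complexity, in nats, of the two-bit XOR function under a DSBS$(p)$ with distributional error $D$. For general functions, the authors of \cite{dfhl} place the saving due to a small error $D$ between $\Omega(h(D))$ and $O(h(\sqrt D))$. Li \cite{li} computes the external information complexity of XOR with error under a distribution supported on two inputs. Proposition~\ref{prop:main} gives the internal complexity exactly, at every $0<D<p$, for a family of correlated inputs with full support.

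\section{Conclusion}\label{sec:conc}

We have found the least sum-rate at which two terminals, conversing freely, can agree on a lossy reconstruction of the modulo-two sum of a DSBS$(p)$, for all $0<D<p<\frac12$. The optimal scheme starts with two Steinberg codes and then checks the estimated ones in small alternating steps. A limit of $t$ messages costs $\Theta(1/t^2)$. Our construction uses the symmetry between the terminals to place the refinement on the diagonal of the square. For a weighted sum of the two rates the diagonal would have to be replaced by an unknown curve, and we leave that case open.

\end{document}
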